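# Derandomizing Smooth ECE: The Cost of Recalibrating with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The SmoothECE of Błasiok and Nakkiran comes with a repair guarantee. A predictor with SmoothECE at most $\sigma$ can be made perfectly calibrated by a *randomized* map that moves its predictions by $O(\sigma)$ on average. We determine how much of this guarantee survives when randomness is limited. For deterministic maps the worst-case cost is $\Theta(\sqrt{\sigma}/\log^{1/4}(1/\sigma))$, and $\log_2(1/\sigma)\pm O(1)$ random bits per prediction are necessary and sufficient for cost $O(\sigma)$. For order-preserving maps we find the worst-case cost, up to constants, for every number of random bits.

It follows that SmoothECE approximates the true distance to calibration with degree exactly four, while suitably corrected binning achieves degree two. A different choice of bandwidth lowers the degree to three, and no threshold rule for the bandwidth does better.

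## 1 Introduction

A predictor is calibrated if, among the occasions on which it predicts $v$, the outcome occurs with frequency $v$. A calibration measure summarizes the failure of this property in one number. We would like a small value to mean that the predictor can be repaired by changing it only slightly.

Błasiok and Nakkiran [BN24] proposed the SmoothECE, written $\mathsf{smECE}$. It smooths the residuals with a Gaussian kernel, at the bandwidth that equals the resulting error. They proved

$$\underline{\mathrm{dCE}}\ \lesssim\ \mathsf{smECE}\ \lesssim\ \sqrt{\underline{\mathrm{dCE}}},\tag{1}$$

where $\underline{\mathrm{dCE}}$ is the lower distance to calibration of [BGHN23], a Wasserstein distance to the set of calibrated distributions. They also gave a repair: add Gaussian noise to the prediction, then report the conditional mean of the outcome. This moves the prediction by $O(\mathsf{smECE})$ on average. As they point out, it differs from the repair in [BGHN23] in being randomized.

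**Is the randomness needed?** Let $\overline{\mathrm{dCE}}$ be the cost of the cheapest deterministic post-processing that is perfectly calibrated. It obeys the same two bounds as $\mathsf{smECE}$ in (1). The standard example separating it from $\underline{\mathrm{dCE}}$ predicts $1/2\pm\varepsilon$ for a fair coin, and has $\underline{\mathrm{dCE}}\approx\varepsilon^2$ and $\overline{\mathrm{dCE}}\approx\varepsilon$ [BGHN23]. On this example $\mathsf{smECE}\approx\varepsilon$ as well. One might therefore hope that $\overline{\mathrm{dCE}}\lesssim\mathsf{smECE}$ always holds. The analogous inequality is true for binned ECE with a penalty for the bin width.

We show that it fails for SmoothECE by almost a full square root.

### 1.1 Overview of Method

Place equal negative residuals on a grid of spacing $\delta$, and positive residuals on a slightly stretched copy of the grid. Wherever the second grid is sparser by a factor $1+\eta$, make its residuals larger by the same factor. A Gaussian kernel a little wider than $\delta$ sees two equal densities, which cancel up to an exponentially small error.

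A deterministic repair must move whole atoms. If it groups equally many atoms of each sign, it leaves a bias of order $\eta$. To cancel that bias with one extra negative atom, it needs a group of about $1/\eta$ atoms, which has width $\delta/\eta$. For $\eta=\sqrt\delta$, both options cost about $\sqrt\delta$. A random seed with $m$ values splits each atom into $m$ pieces, and the cost becomes $\sqrt{\delta/m}$.

For the matching upper bound we look for good bin boundaries. A boundary is good if the cumulative residual there is close to its smoothed version. The difference between these two functions is nearly annihilated by smoothing. So on a long interval it is either small somewhere, or it changes sign many times. In the second case one of the sign changes occurs at a light atom, and we cut there.

### 1.2 Summary of Our Contributions

1. **Deterministic repair.** Among predictors with $\mathsf{smECE}\le\sigma$, the largest value of $\overline{\mathrm{dCE}}$ is $\Theta(\sqrt\sigma/\log^{1/4}(1/\sigma))$. The lower bound holds against all calibrated predictors on the same domain, not only against post-processings.

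2. **Random bits.** Each random bit reduces the worst-case cost by a factor of roughly $\sqrt2$. The cost reaches $O(\sigma)$ at $\log_2(1/\sigma)\pm O(1)$ bits.

3. **Order-preserving repair.** We determine the worst-case cost of monotone repair for every seed size. It is $\Theta(\sigma\sqrt{\log(1/\sigma)})$ even with unlimited randomness.

4. **Bandwidth.** SmoothECE has approximation degree exactly four. Solving $\mathsf{smECE}_\sigma=\sqrt\sigma$ in place of $\mathsf{smECE}_\sigma=\sigma$ gives a measure of degree three that certifies deterministic repair. No rule of this form has smaller degree.

**Organization.** Section 2 discusses earlier work. Section 3 states the main theorem and reduces it to five lemmas. Section 4 treats the choice of bandwidth, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Related Works

**Distances to calibration.** Błasiok, Gopalan, Hu and Nakkiran [BGHN23] define the true distance $\mathrm{dCE}$ as the $L_1$ distance to the nearest calibrated predictor on the same domain. They prove
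$$\underline{\mathrm{dCE}}\le\mathrm{dCE}\le\overline{\mathrm{dCE}}\lesssim\sqrt{\underline{\mathrm{dCE}}}.$$
Together with (1), this places the worst-case deterministic cost between $\sigma$ and $\sqrt\sigma$. We know of no earlier improvement on either side. Gopalan, Stavropoulos, Talwar and Tankala [GSTT26] show that $\overline{\mathrm{dCE}}$ is hard to estimate from samples to better than a quadratic factor. That result does not decide whether a given measure bounds $\overline{\mathrm{dCE}}$ from above.

**Integrality gaps.** The closest work compares deterministic with fractional repairs. For $T$ labeled points of unit weight, Qiao and Zheng [QZ24] bound the difference in total cost by $O(\sqrt T)$, and Wang and Yang [WY26] show that its worst-case order is $T^{1/3}$. Qiao [Qia26] uses the indivisibility of atoms to prove that the true distance is NP-hard to compute. Our example also exploits indivisibility. However, a gap measured against $\underline{\mathrm{dCE}}$ does not by itself transfer to SmoothECE, because the square root in (1) can absorb all of it. The obstruction must also be hidden from the kernel.

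**Randomized post-processing.** Hartline, Wu and Yang [HWY25], and later [GSTT26], add noise to a nearly calibrated predictor to obtain guarantees for decision making. Noarov and Roth [NR26] derandomize multicalibrated predictors, where atoms are again the obstacle. Our question concerns the number of random bits and the distance moved.

**Tools.** Several ingredients are classical. We use the exponential accuracy of the trapezoidal rule [TW14], moment matching, and the rounding theorem of Shmoys and Tardos [ST93]. We also use the Sturm–Hurwitz principle that a function without low frequencies must oscillate (see [EN04]), in a local quantitative form that we prove. The randomly shifted bins in Appendix A.7 come from [BGHN23].

## 3 Recalibration with Few Random Bits

### 3.1 Defining the cost of repair

Let $(f,y)\sim\mathcal D$ be a prediction in $[0,1]$ and an outcome in $\{0,1\}$. Write $\mu$ for the law of $f$, and define the *residual measure*
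$$r(B):=\mathbb E\big[(y-f)\mathbf 1\{f\in B\}\big],\qquad\text{so that } |r|\le\mu .$$
Let $Z$ be a standard Gaussian, $\phi_\sigma$ the density of $\sigma Z$, and $\phi=\phi_1$. Let $\mathrm{fold}:\mathbb R\to[0,1]$ be the distance to the nearest even integer, and let $\tilde K_\sigma(\cdot,x)$ be the density of $\mathrm{fold}(x+\sigma Z)$. Following [BN24],
$$\mathsf{smECE}_\sigma(\mathcal D):=\int_0^1\Big|\int \tilde K_\sigma(t,x)\,dr(x)\Big|\,dt .$$
It is shown there that $\mathsf{smECE}_\sigma$ is non-increasing in $\sigma$, and that

$$\mathsf{smECE}_\sigma\le(1+1/\sigma)\,\underline{\mathrm{dCE}}.\tag{2}$$

The SmoothECE is the fixed point of $\sigma\mapsto\mathsf{smECE}_\sigma$. Thus $\mathsf{smECE}\le\sigma$ exactly when $\mathsf{smECE}_\sigma\le\sigma$.

**Definition 1 (Repair with $m$ seeds).** Let $U$ be independent of $(f,y)$ and uniform on $\{1/m,2/m,\dots,1\}$, or on $[0,1]$ if $m=\infty$. A *repair* is a measurable map $\kappa=\kappa(f,U)\in[0,1]$ with $\mathbb E[y\mid\kappa]=\kappa$. Its *cost* is $\mathbb E|\kappa-f|$. It is *monotone* if $x<x'$ implies $\kappa(x,u)\le\kappa(x',u')$ for all $u,u'$.

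We write $\overline{\mathrm{dCE}}_m$ for the infimum cost of a repair, and $\overline{\mathrm{dCE}}{}^{\uparrow}_m$ for the infimum over monotone repairs. Their suprema over all $\mathcal D$ with $\mathsf{smECE}(\mathcal D)\le\sigma$ are denoted $\Psi_m(\sigma)$ and $\Psi^\uparrow_m(\sigma)$.

So $\overline{\mathrm{dCE}}_1=\overline{\mathrm{dCE}}$, and a worst-case budget of $b$ fair bits per prediction corresponds to $m=2^b$. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide absolute constants. Unless stated otherwise, $\sigma$ is below a small absolute constant. Put

$$L:=\log\frac1\sigma,\qquad R:=\frac1{m\sigma},\qquad \lambda:=\sqrt{\log(e+R)},\qquad \Delta:=\sqrt{\frac{\sigma}{m\lambda}}=\sigma\sqrt{\frac R\lambda}.$$

**Theorem 2.** For every $m\in\{1,2,\dots,\infty\}$:

1. $\Psi^\uparrow_m(\sigma)\approx\sigma\sqrt L+\Delta$.
2. $\Psi_m(\sigma)\gtrsim\sigma+\Delta$. The reverse inequality holds whenever $m\le1/(\sigma L^2)$ or $m\ge1/\sigma$.

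Since $\Delta/\sigma\to\infty$ as $R\to\infty$, we obtain the following.

**Corollary 3.** We have $\Psi_1(\sigma)\approx\sqrt\sigma/\log^{1/4}(1/\sigma)$. A repair of cost $O(\sigma)$ always exists with $\lceil\log_2(1/\sigma)\rceil$ random bits. For each fixed $K$, guaranteeing cost at most $K\sigma$ requires $\log_2(1/\sigma)-O_K(1)$ bits.

### 3.2 A distribution that is hard to repair

Let $N$ and $k$ be positive integers. Set
$$\delta=\frac1{3N},\qquad w=\frac1{6\pi k},\qquad g(x)=w^2\big(1-\cos(x/w)\big),$$
$$x_j=j\delta,\qquad p_j=x_j+g(x_j),\qquad \eta_j=g'(x_j).$$
Note that $|g'|\le w<1/2$ and $|g''|\le1$. Both $g$ and $g'$ vanish at $1/3$ and at $2/3$.

The domain $\mathcal X$ consists of $2N$ equally likely points. For each $j$ with $N\le j<2N$ it contains

- a *negative* point, with prediction $x_j$ and $\Pr[y=1]=x_j-\frac18$;
- a *positive* point, with prediction $p_j$ and $\Pr[y=1]=p_j+\frac18(1+\eta_j)$.

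With $A:=1/(16N)$, these points contribute $-A$ and $A(1+\eta_j)$ to the residual measure. Call the resulting distribution $\mathcal D_{\delta,w}$. First, it is expensive to repair.

**Lemma 4.** Suppose $\delta\le w/4$ and $w^2\le\delta/m$. Then every repair of $\mathcal D_{\delta,w}$ with $m$ seeds costs at least $w/4096$. This holds even if the repair may depend on the point of $\mathcal X$.

Second, smoothing hides its residuals.

**Lemma 5.** Suppose in addition that $\delta\le\sigma$ and $\sigma^2/\delta\le w$. Then
$$\mathsf{smECE}_\sigma(\mathcal D_{\delta,w})\lesssim\sigma^2+\frac1m\,e^{-\sigma^2/\delta^2}.$$

Assume that $R$ exceeds a large constant. Choose $N$ and then $k$ so that
$$\frac\sigma{4\lambda}\le\delta\le\frac\sigma{2\lambda},\qquad \frac12\sqrt{\delta/m}\le w\le\sqrt{\delta/m}.$$
Then $w\approx\Delta=\sigma\sqrt{R/\lambda}$. For large $R$ we have $w\ge4\lambda\sigma$, so both lemmas apply. Since $1/m=\sigma R$ and $e^{-\sigma^2/\delta^2}\le R^{-4}$, they give

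$$\mathsf{smECE}_\sigma(\mathcal D_{\delta,w})\lesssim\sigma^2+\sigma R^{-3},\qquad \overline{\mathrm{dCE}}_m(\mathcal D_{\delta,w})\gtrsim\Delta .\tag{3}$$

In particular $\mathsf{smECE}(\mathcal D_{\delta,w})\le\sigma$.

### 3.3 The cost of preserving order

Monotone repairs face a second obstruction, which has nothing to do with atoms.

**Lemma 6.** There is a distribution with $f$ uniform on $[1/3,2/3]$, with $\mathsf{smECE}\le\sigma$, and with $\overline{\mathrm{dCE}}{}^\uparrow_m\gtrsim\sigma\sqrt L$ for every $m$.

### 3.4 Matching upper bounds

Binning with well-chosen boundaries, and random tie-breaking at those boundaries, matches both lower bounds.

**Lemma 7.** If $\mathsf{smECE}(\mathcal D)\le\sigma$, then $\overline{\mathrm{dCE}}{}^\uparrow_m(\mathcal D)\lesssim\sigma\sqrt L+\Delta$. If moreover $\mu$ has no atoms, then $\overline{\mathrm{dCE}}{}^\uparrow_1(\mathcal D)\lesssim\sigma\sqrt L$.

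To remove the factor $\sqrt L$ we must give up monotonicity. Directly discretizing the Gaussian noise is not enough, because it spreads a heavy atom over about $\sqrt L$ bins and makes a rounding error in each. We instead adapt the noise to the atoms of $\mu$.

**Lemma 8.** If $\mathsf{smECE}(\mathcal D)\le\sigma$, then $\overline{\mathrm{dCE}}_m(\mathcal D)\lesssim\sigma+1/m$.

*Proof of Theorem 2.* The predictor $f\equiv1/2$ with $\mathbb Ey=1/2+\sigma$ has $\mathsf{smECE}=\sigma$. Every repair has mean $1/2+\sigma$, so $\Psi_m\ge\sigma$. If $R$ is bounded then $\Delta\lesssim\sigma$, and otherwise (3) applies. Hence $\Psi^\uparrow_m\ge\Psi_m\gtrsim\sigma+\Delta$. Lemmas 6 and 7 now give part 1.

If $R\ge L^2$, then $\Delta\gtrsim\sigma R^{1/4}\ge\sigma\sqrt L$, so Lemma 7 gives $\Psi_m\lesssim\Delta$. If $m\ge1/\sigma$, then Lemma 8 gives $\Psi_m\lesssim\sigma$. ∎

## 4 Discussion: Choice of Bandwidth

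Following [BGHN23], a measure $\nu$ achieves *approximation degree* $\beta/\alpha$ if $\mathrm{dCE}^\beta\lesssim\nu\lesssim\mathrm{dCE}^\alpha$ for all predictors, where $\alpha,\beta>0$. Here the constants may depend on $\nu$. They show that a measure depending only on the law of $(f,y)$ has degree at least two. Their interval calibration error, a binned ECE with a width penalty, attains two.

SmoothECE loses a square root on each side. Part of this loss comes from the equation that selects the bandwidth, so we consider other equations.

**Definition 9 (Threshold rule).** For an increasing bijection $\tau:[0,1]\to[0,1]$, let
$$\mathsf{smECE}^\tau(\mathcal D):=\inf\{\tau(\sigma):\ 0<\sigma\le1,\ \mathsf{smECE}_\sigma(\mathcal D)\le\tau(\sigma)\}.$$

The rule $\tau(\sigma)=\sigma$ gives the SmoothECE. Every threshold rule can be evaluated by the same binary search as in [BN24].

**Theorem 10.**

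1. We have $\mathrm{dCE}^2\lesssim\mathsf{smECE}\lesssim\mathrm{dCE}^{1/2}$, and neither exponent can be improved.
2. The rule $\tau(\sigma)=\sqrt\sigma$ satisfies $\overline{\mathrm{dCE}}{}^\uparrow_1\lesssim\mathsf{smECE}^\tau\lesssim\underline{\mathrm{dCE}}^{1/3}$. In particular it achieves degree three.
3. No threshold rule achieves degree less than three.

The proof is in Appendix A.7. To certify a deterministic repair of cost $O(\varepsilon)$, the rule in part 2 uses bandwidth $\varepsilon^2$ in place of $\varepsilon$. This has a statistical price: the sample bound $O(\sigma^{-1}\varepsilon^{-2})$ of [BN24] grows from $\varepsilon^{-3}$ to $\varepsilon^{-4}$.

## 5 Conclusion

The randomness in the repair guarantee for SmoothECE cannot be removed. Without it, a reported error of $\sigma$ is compatible with a distance of nearly $\sqrt\sigma$ from every calibrated predictor on the same domain. Changing the bandwidth equation restores a deterministic guarantee, but does not reach the approximation degree of binning.

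One narrow range remains open. For non-monotone repairs with $1/(\sigma L^2)<m<1/\sigma$, our bounds can differ by a power of $L$. This range spans $O(\log\log(1/\sigma))$ values of the number of bits.

## A Appendix

### A.1 Three preliminary facts

The first fact lets us replace the reflected kernel by the ordinary one. Write $h:=\phi_\sigma*r$ and $S_\sigma:=\|h\|_{L_1(\mathbb R)}$.

**Claim 11.** For $0<\sigma\le1$, we have $\mathsf{smECE}_\sigma\le S_\sigma\le13\,\mathsf{smECE}_\sigma+48\sigma$.

*Proof.* By definition, $\mathsf{smECE}_\sigma$ is the $L_1[0,1]$ norm of $\tilde h(t)=\sum_{\mathrm{fold}(x)=t}h(x)$. The triangle inequality gives
$$\mathsf{smECE}_\sigma\le S_\sigma\le\mathsf{smECE}_\sigma+2\int_{\mathbb R\setminus[0,1]}|h| .$$

For $x\in[0,1]$ let $u(x)=\Pr[\mathrm{fold}(x+\sigma Z)\le\sigma]$. For $a\ge0$ we have $\Pr[Z>a+1]\le e^{-1/2}\Pr[Z>a]$, and hence $\Pr[x+\sigma Z<0]\le3u(x)$. On the event defining $u(x)$ we have $x\le\sigma+\sigma|Z|$, so $xu(x)\le2\sigma$. Finally, $y-f\ge-f$ implies $d|r|\le dr+2x\,d\mu$. Therefore
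$$\int_{-\infty}^0|h|\le3\int u\,d|r|\le3\int_0^\sigma\tilde h+12\sigma\le3\,\mathsf{smECE}_\sigma+12\sigma .$$
The integral over $(1,\infty)$ is symmetric. ∎

The second fact turns an assignment to bins into a repair.

**Claim 12.** Let $J=J(f,U)$ take finitely many integer values, and let $(c_j)$ be a non-decreasing real sequence. Then
$$\overline{\mathrm{dCE}}_m\le2\,\mathbb E|f-c_J|+\sum_j\big|\mathbb E[(y-f)\mathbf 1\{J=j\}]\big| .$$
If $J$ is monotone in the sense of Definition 1, the same bound holds for $\overline{\mathrm{dCE}}{}^\uparrow_m$.

*Proof.* Merge each bin of probability zero into a neighbor, and let $v_j=\mathbb E[y\mid J=j]$. Then $v_J$ is calibrated. Also, $\mathbb E|v_J-c_J|$ is at most $\mathbb E|f-c_J|$ plus the displayed sum. This gives the first bound.

For the second, replace $v$ by its isotonic regression $\mathrm{iso}(v)$, weighted by the law of $J$. Isotonic regression equals the average of its input on each of its level sets, and it preserves pointwise inequalities between inputs [RWD88, Chapter 1]. So $\mathrm{iso}(v)_J$ is a monotone repair. Since $\mathrm{iso}(c)=c$,
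$$\mathbb E\big(\mathrm{iso}(v)_J-c_J\big)_+\le\mathbb E\big[\mathrm{iso}(\max(v,c))_J-c_J\big]=\mathbb E(v_J-c_J)_+ .$$
The means of $\mathrm{iso}(v)_J$ and $v_J$ agree, so $\mathbb E|\mathrm{iso}(v)_J-c_J|\le\mathbb E|v_J-c_J|$. ∎

The third fact is the classical inversion of Gaussian convolution. It identifies test functions that are controlled by the smoothed measure.

**Claim 13.** Let $B$ be entire, with $|B(z)|\le Me^{|z|^2/100}$ for all $z\in\mathbb C$. For every finite signed measure $\nu$ on $\mathbb R$,
$$\Big|\int B(t)e^{-t^2/8}\,d\nu(t)\Big|\le2M\int e^{-t^2/10}\,|\phi*\nu|(t)\,dt .$$

*Proof.* Let $\psi(z)=B(z)e^{-z^2/8}$, so that $|\psi(t+is)|\le Me^{-0.115t^2+0.135s^2}$. Then $q(t):=\mathbb E\,\psi(t+iZ)$ satisfies $|q(t)|\le2Me^{-t^2/10}$. Let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is rotation invariant, so the mean value property gives
$$(\phi*q)(t)=\mathbb E\,\psi(t+Z'+iZ)=\psi(t).$$
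Hence $\int\psi\,d\nu=\int q\cdot(\phi*\nu)$. ∎

### A.2 Proof of Lemma 4

Let $\kappa$ be a calibrated function of the point of $\mathcal X$ and the seed, and fix one of its values $v$. Let $a_j$ and $b_j$ be the fractions of seeds on which the $j$-th positive and negative points are sent to $v$. These are multiples of $1/m$ in $[0,1]$. Put
$$a=\sum_ja_j,\qquad T=\sum_ja_j|p_j-v|,\qquad C_v=\mathbb E\big[|\kappa-f|\,\mathbf 1\{\kappa=v\}\big].$$
Every point has mass at least $A$, so $C_v\ge AT$. Calibration gives

$$C_v\ge\big|\mathbb E[(y-f)\mathbf 1\{\kappa=v\}]\big|=A\,\Big|\sum_j(a_j-b_j)+\sum_ja_j\eta_j\Big| .\tag{4}$$

We claim that

$$A\sum_ja_j|\eta_j|\le128\,C_v.\tag{5}$$

We may assume $a>0$. Both cases below use $|\eta_i-\eta_j|\le|x_i-x_j|\le2|p_i-p_j|$.

*Small groups: $aw\le1/(2m)$.* The first sum in (4) is a multiple of $1/m$, and the second has absolute value at most $1/(2m)$. Hence $C_v\ge A|\sum_ja_j\eta_j|$. Comparing each $\eta_j$ with the weighted mean gives
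$$\sum_ja_j|\eta_j|\le\Big|\sum_ja_j\eta_j\Big|+\frac1a\sum_{i,j}a_ia_j|\eta_i-\eta_j|\le\Big|\sum_ja_j\eta_j\Big|+4T .$$
This proves (5) with constant $5$.

*Large groups: $aw>1/(2m)$.* The hypotheses give $a>w/(2\delta)\ge2$. The points $p_j$ are $\delta/2$-separated. So at most $a/4+1\le3a/4$ of them lie within $a\delta/16$ of $v$. As $a_j\le1$, we get
$$T\ge\frac a4\cdot\frac{a\delta}{16}\ge\frac{aw}{128}.$$
Since $|\eta_j|\le w$, this proves (5).

Now sum (5) over $v$. For each $j$ the fractions $a_j$ add up to one. Also $0<2k<N$, because $2\pi k/N=\delta/w\le1/4$. So the cost is at least
$$\frac A{128}\sum_j|\eta_j|\ge\frac{Aw}{128}\sum_{j=N}^{2N-1}\sin^2\frac{2\pi kj}N=\frac{AwN}{256}=\frac w{4096}.\qquad∎$$

### A.3 Proof of Lemma 5

By Claim 11 it suffices to bound $S_\sigma$. Define the entire function
$$H_t(z)=\phi_\sigma\big(t-z-g(z)\big)\big(1+g'(z)\big)-\phi_\sigma(t-z).$$
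Then $h(t)=A\sum_{N\le j<2N}H_t(x_j)$. Let $h_\infty(t)$ be the same sum taken over all $j\in\mathbb Z$.

*The infinite grid.* The substitution $x\mapsto x+g(x)$ shows that $\int_{\mathbb R}H_t=0$. Poisson summation therefore gives

$$h_\infty(t)=\frac A\delta\sum_{n\ne0}\int_{\mathbb R}H_t(x)e^{-2\pi inx/\delta}\,dx,\qquad \frac A\delta=\frac3{16}.\tag{6}$$

Let $\ell=\sigma/\delta\ge1$, and consider the strip $|\operatorname{Im}z|\le\sigma\ell$. By hypothesis $\sigma\ell\le w$. Also $w\le1/m$, since $w^2\le\delta/m\le w/m$. So on the strip
$$|g(z)|\le3w^2\le3\delta/m,\qquad |g'(z)|\le2w\le2/m.$$

Put $u=(t-z)/\sigma$ and $\epsilon=g(z)/\sigma$. Then $|u|\le|\operatorname{Re}u|+\ell$ and $|\epsilon|\le3/(m\ell)$. Consequently
$$\phi_\sigma(t-z-g(z))=\phi_\sigma(t-z)\,e^{u\epsilon-\epsilon^2/2},\qquad |u\epsilon-\epsilon^2/2|\le\frac{8(1+|\operatorname{Re}u|)}m .$$
It follows that
$$|H_t(z)|\lesssim\frac1m\,e^{\ell^2/2}\,\phi_\sigma(t-\operatorname{Re}z)\,e^{9|\operatorname{Re}u|}.$$
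The integral of this bound along a horizontal line is $O(e^{\ell^2/2}/m)$. In the $n$-th term of (6), move the contour to $\operatorname{Im}z=-\operatorname{sign}(n)\sigma\ell$. There the exponential factor has modulus $e^{-2\pi|n|\ell^2}$. Summing over $n$ gives $|h_\infty(t)|\lesssim e^{-\ell^2}/m$ for all $t$.

*Truncation.* Let $I=[1/3,2/3)$, and let $d_j$ be the distance from $x_j$ to $\{1/3,2/3\}$. For $t\in I$, the difference $h-h_\infty$ involves only points $x_j\notin I$. For $t\notin I$, the function $h$ involves only points $x_j\in I$. In both cases $|t-x_j|\ge d_j$. Hence
$$S_\sigma\le\int_I|h_\infty|+A\sum_{j\in\mathbb Z}\int_{|t-x_j|\ge d_j}|H_t(x_j)|\,dt .$$
Since $g$ and $g'$ vanish at the endpoints of $I$, we have $|g'(x_j)|\le d_j$ and $|g(x_j)|\le\min(d_j^2,d_j/2)$. The $j$-th integral is thus at most
$$d_j\int_{|s|\ge d_j/2}\phi_\sigma(s)\,ds+d_j^2\int_{|s|\ge d_j/2}|\phi_\sigma'(s)|\,ds\ \lesssim\ \sigma e^{-d_j/\sigma}.$$
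Finally, $A\sum_j\sigma e^{-d_j/\sigma}\lesssim\sigma^2$, because $A\le\delta\le\sigma$. ∎

### A.4 Proof of Lemma 6

*Construction.* Let $k=\lceil L/6\rceil$, and let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|P_i|\le\sqrt{2i+1}$ on $[0,1]$ and $|P_i|\le\sqrt{2i+1}\,6^i$ on $[-1,0]$. Define
$$\zeta=1\ \text{ on }[-1,0],\qquad \zeta=-\sum_{i<k}\Big(\int_{-1}^0P_i\Big)P_i\ \text{ on }(0,1].$$
Then $\zeta$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $k$. Moreover $|\zeta|\le k^26^k\le e^{3k}\lesssim\sigma^{-1/2}$.

Choose $\Lambda$ between $\frac12e^{-7}\sigma\sqrt k$ and $e^{-7}\sigma\sqrt k$ so that blocks of length $2\Lambda$ tile $[1/3,2/3]$. Let $f$ be uniform on this interval. On the block with center $c$, set
$$\mathbb E[y\mid f]=f+\Lambda\,\zeta\big((f-c)/\Lambda\big).$$
This lies in $[0,1]$, because $\Lambda|\zeta|\lesssim\sqrt{\sigma L}$.

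*The SmoothECE is small.* On each block, expand $\phi_\sigma(t-x)$ in $x$ around $c$. The terms of degree less than $k$ integrate to zero against $r$. For the remainder we use $\|\phi^{(k)}\|_1\le\sqrt{k!}$, which is Cauchy–Schwarz for the $k$-th Hermite polynomial. Since $|r|$ has total mass at most one,
$$\mathsf{smECE}_\sigma\le S_\sigma\le\frac{(\Lambda/\sigma)^k}{\sqrt{k!}}\le e^{-6k}\le\sigma .$$

*Monotone repair is expensive.* For a monotone $\kappa$, the intervals $[\inf_u\kappa(x,u),\sup_u\kappa(x,u)]$ have disjoint interiors. So the seed matters for only countably many $x$, and we may take $\kappa$ to be a non-decreasing function of $f$.

Let $I$ be the left half of a block. At most two level sets of $\kappa$ meet both $I$ and its complement. They split $I$ into at most three intervals.

- On each outer interval $I'$, the map $\kappa$ is constant. The cost there is at least $\mu(I')|I'|/4$.
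- The middle interval $I_0$ is a union of entire level sets. Calibration gives $\mathbb E[(\kappa-f)\mathbf 1\{f\in I_0\}]=\Lambda\mu(I_0)$.

One of the three intervals has length at least $\Lambda/3$, so the cost on $I$ is at least $\mu(I)\Lambda/36$. Summing over blocks gives at least $\Lambda/72\gtrsim\sigma\sqrt L$. ∎

### A.5 Proof of Lemma 7

Let $F(t)=r((-\infty,t])$, $\bar F=\phi_\sigma*F$ and $G=F-\bar F$. The function $\bar F$ is smooth and has total variation $S_\sigma$. We have $G=r*\Theta$, where $\Theta(t)=\mathbf 1\{t\ge0\}-\Pr[\sigma Z\le t]$. Since $|\Theta|\le1$ and $\|\Theta\|_1\le\sigma$,

$$\|G\|_\infty\le1,\qquad\|G\|_1\le\sigma,\qquad\|\phi_\sigma*G\|_1\le\sigma S_\sigma .\tag{7}$$

*Cuts.* A *cut* is a pair $(t,\theta)$, where $\theta\in[0,1]$ is a multiple of $1/m$ (or arbitrary, if $m=\infty$). The pair $(f,U)$ lies to its left if $f<t$, or if $f=t$ and $U\le\theta$. The total residual to the left of the cut is
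$$\bar F(t)+G(t-)+\theta\, r(\{t\}).$$
Call $|G(t-)+\theta\,r(\{t\})|$ the *defect* of the cut. In particular, $(t,1)$ has defect $|G(t)|$.

Take cuts at increasing positions, starting below $0$ and ending above $1$, with gaps at most $2w$. They define a monotone assignment to bins. Applying Claim 12, with $c_j$ the left end of bin $j$, gives

$$\overline{\mathrm{dCE}}{}^\uparrow_m\le4w+S_\sigma+2\sum\text{defects}.\tag{8}$$

So far we have not used the hypothesis $\mathsf{smECE}\le\sigma$. By Claim 11 it implies $S_\sigma\lesssim\sigma$. Set
$$w=15\sigma\sqrt L+\Delta,\qquad\ell=\max(1,\lambda/100),\qquad\delta=\sigma/\ell,\qquad M=e^{1000\ell^2},$$
$$Q(x)=\int e^{-t^2/10}\,|\phi_\sigma*G|(x+\sigma t)\,dt .$$
By (7), $\int_{\mathbb R}Q\lesssim\sigma^2$.

**Claim 14.** Every open interval $I$ of length $w$ contains a cut with defect
$$\lesssim\ \frac{\delta\,\mu(I)}{mw}+\ell M\Big(\sigma^2+\frac1w\int_IQ\Big).$$

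*Proof.* Call $t$ a *crossing* if $G(t-)G(t)\le0$. At a crossing, some real $\theta\in[0,1]$ gives defect zero. Rounding $\theta$ gives a cut with defect at most $\mu(\{t\})/m$.

If $I$ contains more than $w/(100\delta)$ crossings, one of them has mass at most $100\,\delta\mu(I)/w$, and we are done. Assume from now on that it contains at most that many.

The function $G$ is right-continuous with left limits, so its sign is constant between consecutive crossings. Let $\mathcal Z$ be the finite set of points of $I$ at which the sign changes. Call $x$ *sparse* if
$$|\mathcal Z\cap[x-\rho,x+\rho]|\le\rho/\delta\quad\text{for all }\rho>0 .$$
By the Hardy–Littlewood maximal inequality, the non-sparse points have measure at most $6\delta|\mathcal Z|\le0.06w$. So the sparse points in the middle third of $I$ have measure at least $w/4$.

Fix such an $x$. Write the points of $\mathcal Z$ as $x+\sigma z_i$ with $|z_1|\le|z_2|\le\cdots$. Sparsity gives $|z_i|\ge i/\ell$. Define
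$$B(z)=\prod_ip(z/z_i),\qquad p(u)=(1-u)(1+u/2)^2=1-\tfrac34u^2-\tfrac14u^3 .$$
This polynomial has three properties.

1. It changes sign exactly at the $z_i$. So $B(t)G(x+\sigma t)$ has one sign for almost all $t$ with $x+\sigma t\in I$.
2. It is at least $1/2$ for real $|t|\le1/(2\ell)$. Indeed $p(u)\ge1-u^2$ on $[-1,1]$, and $\sum_i1/(4i^2)<1/2$.
3. It grows slowly. Since $|p(u)|\le(1+|u|^2)^2$, the product formula for $\sinh$ gives
$$|B(z)|\le\prod_{i\ge1}\big(1+\ell^2|z|^2/i^2\big)^2\le e^{2\pi\ell|z|}\le Me^{|z|^2/100}.$$

Let $\psi(t)=B(t)e^{-t^2/8}$. As $x$ is in the middle third, $x+\sigma t\in I$ whenever $|t|<5\sqrt L$. Properties 1 and 2, together with $|G|\le1$, give
$$\frac1\ell\inf_I|G|\ \lesssim\ \Big|\int_{\mathbb R}\psi(t)G(x+\sigma t)\,dt\Big|+\int_{|t|\ge5\sqrt L}|\psi(t)|\,dt .$$
By property 3 and Claim 13, the first term is at most $2MQ(x)$. The second is $O(M\sigma^2)$, because $|\psi(t)|\le Me^{-t^2/10}$. Average over the sparse points $x$ of the middle third, and take a cut $(t,1)$ with $|G(t)|$ close to its infimum on $I$. ∎

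Apply the claim to the intervals $(jw,(j+1)w)$ for $-1\le j\le\lceil1/w\rceil$. The defects sum to
$$O\Big(\frac1w\Big(\frac\delta m+\ell M\sigma^2\Big)\Big).$$
Here $\delta/m\le100\Delta^2$. Also $\ell M\lesssim\lambda(e+R)^{1/10}\lesssim1+R/\lambda$, so $\ell M\sigma^2\lesssim\sigma^2+\Delta^2$. The defects therefore sum to $O(w)$, and (8) proves the first assertion.

If $\mu$ has no atoms, use the cuts constructed for $m=\infty$. Ties have probability zero, so the seed is not needed. ∎

### A.6 Proof of Lemma 8

We use the following form of the rounding theorem of [ST93].

**Theorem (Shmoys and Tardos).** Suppose finitely many jobs with non-negative sizes are fractionally assigned to machines, with a cost for each job–machine pair. Then there is an integral assignment of no greater cost in which the load of each machine exceeds its fractional load by at most the largest size of a job fractionally assigned to it.

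We may assume that $m$ is finite. First round $f$ down to a multiple of $\sigma^2$. This changes $S_\sigma$ by at most $2\sigma$, so we may assume that $\mu$ has finite support and that $S_\sigma\lesssim\sigma$. Work in the variable $t=f/\sigma$, in which $\|\phi*r\|_1=S_\sigma$. Let
$$I_j=[j,j+1),\qquad b_j=\sum_l\frac{\mu(I_l)}{(1+|l-j|)^{3/2}},\qquad\text{so that }\sum_jb_j\lesssim1 .$$

*A randomized assignment.* Given $t$, choose a bin $J$ as follows.

1. Draw $x=t+2Z$, and let $j=\lfloor x\rfloor$.
2. List the atoms of mass greater than $3b_j$ as $z_1,z_2,\dots$, in order of non-increasing mass. Let $d_i=|z_i-x|$.
3. For $i=1,2,\dots$ in turn, stop with probability $s_i(t):=\sin^4\big(\pi(t-x)/(2d_i)\big)$ and output $J=\lfloor z_i\rfloor$.
4. If the process does not stop, output $j$ clipped to $\{0,\dots,\lfloor1/\sigma\rfloor\}$.

By the definition of $b_j$, no listed atom lies in $I_{j-1}\cup I_j\cup I_{j+1}$, so $d_i\ge1$. For the same reason, at most $(2+\rho)^{3/2}$ listed atoms have $d_i\le\rho$. Summing over dyadic ranges gives

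$$\sum_id_i^{-3}\le\sum_id_i^{-7/4}\lesssim1 .\tag{9}$$

We verify three properties of this assignment.

*(a) Bin $l$ receives only atoms of mass at most $3b_l$.* Since $s_i(z_i)=1$, the atom $z_i$ stops no later than step $i$. So an atom that stops at step $i$ is no heavier than $z_i$, and its mass is at most $\mu(I_l)\le b_l$ for $l=\lfloor z_i\rfloor$. An atom that never stops is not on the list, so its mass is at most $3b_j$. Clipping $j$ can only increase $b_j$.

*(b) The displacement is $\mathbb E|t-J|\lesssim1$.* Given $t$ and $x$, the expected displacement is at most
$$1+|t-x|+\sum_id_is_i(t)\ \lesssim\ 1+|t-x|+|t-x|^4\sum_id_i^{-3}.$$
Now use (9) and average over $x$.

*(c) The absolute bin residuals sum to $O(\sigma)$.* Let $\epsilon_l$ be the sign of the residual of bin $l$. For fixed $x$, write $\mathbb E[\epsilon_J\mid t,x]=B_x(t-x)$. This is a polynomial in the $s_i(t)$, so $B_x$ is entire. Backward induction over the steps gives
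$$|B_x(z)|\le\prod_i\big(1+2|s_i(x+z)|\big).$$
For complex $u$ we have $\log(1+2|\sin u|^4)\lesssim\min(|u|,|u|^4)\le|u|^{7/4}$. So (9) gives $|B_x(z)|\le e^{O(|z|^{7/4})}\lesssim e^{|z|^2/100}$. By Claim 13,
$$\mathbb E[(y-f)\epsilon_J]=\frac1{\sqrt{8\pi}}\iint B_x(t-x)e^{-(t-x)^2/8}\,dr(t)\,dx\ \lesssim\ \|\phi*r\|_1\ \lesssim\ \sigma .$$

*Rounding.* Split each atom $t$ into $m$ jobs, one for each seed. Each job has size $|r(\{t\})|/m$, and costs $\mu(\{t\})|t-l|/m$ in bin $l$. The law of $J$ given $t$ is a fractional assignment of these jobs.

Apply the rounding theorem separately to the atoms with non-negative residual and to those with negative residual. By (a), each application raises the load of bin $l$ by at most $3b_l/m$. It preserves the total load, so the absolute changes sum to $O(1/m)$.

We obtain an assignment $J(f,U)$ that still satisfies (b), and whose absolute bin residuals sum to $O(\sigma+1/m)$. Claim 12 with $c_l=\sigma l$ completes the proof. ∎

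### A.7 Proof of Theorem 10

We use three examples, each for small $\sigma$.

- **Bias.** Let $f\equiv1/2$ and $\mathbb Ey=1/2+\varepsilon$. Then $\mathrm{dCE}=\varepsilon$, and $\mathsf{smECE}_\sigma=\varepsilon$ for all $\sigma$.

- **Grids.** Take $m=1$ in (3). Lemma 4 covers all predictors on $\mathcal X$, so this example has $\mathsf{smECE}_\sigma\le C\sigma^2$ and $\mathrm{dCE}\gtrsim\sqrt\sigma/\log^{1/4}(1/\sigma)$, for an absolute constant $C$.

- **Dipole.** Let $(f,y)$ be uniform on $\{(\frac12-\varepsilon,0),(\frac12+\varepsilon,1)\}$, with $\varepsilon\le\sigma$. The constant predictor $1/2$ shows that $\mathrm{dCE}\le\varepsilon$. The reflected kernel multiplies $\cos(\pi nx)$ by $e^{-\pi^2n^2\sigma^2/2}$. Test against this function with an odd $n\in[1/(4\sigma),1/(2\sigma)]$. For an absolute constant $c_0>0$, this gives
$$\mathsf{smECE}_\sigma\ge e^{-\pi^2/8}\big(\tfrac12-\varepsilon\big)\sin(\pi n\varepsilon)\ge c_0\,\varepsilon/\sigma .$$

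*Part 1.* The two inequalities follow from (1) and $\underline{\mathrm{dCE}}\le\mathrm{dCE}\lesssim\sqrt{\underline{\mathrm{dCE}}}$. The grid example shows that the exponent $2$ is optimal. The dipole with $\varepsilon=2\sigma^2/c_0$ has $\mathsf{smECE}\ge\sigma$, so the exponent $1/2$ is optimal.

*Part 2.* By (2), $\mathsf{smECE}_\sigma\le\sqrt\sigma$ whenever $(2\,\underline{\mathrm{dCE}})^{2/3}\le\sigma\le1$. Since also $\mathsf{smECE}^\tau\le1$, this proves the upper bound.

For the lower bound, suppose $\mathsf{smECE}_\sigma\le\sqrt\sigma$ for some $\sigma\le1$. Then $S_\sigma\lesssim\sqrt\sigma$ by Claim 11. Use the cuts $(x+j\sqrt\sigma,1)$, with $x$ uniform on $[0,\sqrt\sigma]$. By (7), their expected total defect is at most $\|G\|_1/\sqrt\sigma\le\sqrt\sigma$. Fix an $x$ that achieves this bound. Then (8) gives $\overline{\mathrm{dCE}}{}^\uparrow_1\lesssim\sqrt\sigma$.

*Part 3.* Suppose $\mathrm{dCE}^\beta\lesssim\mathsf{smECE}^\tau\lesssim\mathrm{dCE}^\alpha$. The bias example has $\mathsf{smECE}^\tau=\varepsilon$, so $\beta\ge1$. If $\alpha\le1/3$ we are done, so assume $\alpha>1/3$.

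Let $\sigma\to0$ and write $t=\tau(\sigma)$. The dipole with $\varepsilon=2\sigma t/c_0$ has $\mathsf{smECE}_\sigma>t$, and hence $\mathsf{smECE}^\tau\ge t$. Therefore $t\lesssim(\sigma t)^\alpha$. This forces $\alpha<1$ and
$$\sigma\gtrsim t^{(1-\alpha)/\alpha}.$$

Now take the grid example at scale $\sigma'=\min(\sigma,\sqrt{t/C})$. It has $\mathsf{smECE}_\sigma\le\mathsf{smECE}_{\sigma'}\le t$, so $\mathsf{smECE}^\tau\le t$. Put $\gamma=\max\{(1-\alpha)/\alpha,\ 1/2\}$. Then $\sigma'\gtrsim t^\gamma$, so this example has $\mathrm{dCE}\ge t^{\gamma/2+o(1)}$. It follows that $\beta\ge2/\gamma$, and thus
$$\frac\beta\alpha\ \ge\ \min\Big\{\frac2{1-\alpha},\ \frac4\alpha\Big\}\ >\ 3.\qquad∎$$
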